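\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zb}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries How many peer characteristics can a randomization test control for?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation tests give exact inference on peer effects when $N$ individuals are randomly placed in groups of size $m$. We ask how far they can be improved when the goal is to test the effect of one peer attribute while allowing arbitrary effects of the peer means of other attributes. The answer depends on $h$, roughly the number of bits in those means. We measure power against a Gaussian linear-in-means alternative. Suppose that $m$ grows as a power of $\log N$ and that each control has at least $m$ levels. Then permutation tests work up to $h$ of order $\log N$, whereas the sharp threshold for all valid tests is $h\sim m\log N$. For polynomial-time tests, the threshold has order $\log N\log\log N$. Up to that order we construct an exact test with the optimal detection rate. Beyond it, if learning with errors is exponentially hard, every valid polynomial-time test is asymptotically powerless. For $h=o(m\log N)$ and effects up to $1/(m\log N)$, this lower bound persists even if validity is required only under nearly perfect overlap.
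\end{abstract}

\section{Introduction}

Random assignment to groups removes selection from the study of peer effects, but it does not separate one peer characteristic from another. A student who is assigned roommates with strong academic records also receives their family incomes and study habits. A manager who is assigned peers from large firms also receives their clients and suppliers \citep{cai}. A natural question is therefore whether one peer attribute matters when the peer means of the others are held fixed.

\citet{bdft} provide the basic tools for exact inference in such experiments. They show that conditional randomization tests are valid for non-sharp hypotheses, observe that these tests are difficult to compute, and use the symmetry of the design to replace them with permutations among units who share the same attributes. They also caution that a rejection may be caused by a peer attribute that the analyst left out. Their framework allows further attributes to be included, but each one splits the strata, until nothing remains to permute.

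In this paper, we determine how much of that limitation is unavoidable. We consider $N$ units in $K$ completely randomized groups of size $m$, with $m\to\infty$ and $m\le N^{1/5}$. There are $d$ controls with $r$ levels each, so their peer totals carry at most about $h=d\log_2(r\sqrt m)$ bits. Tests must be valid in every finite population. Their power is evaluated in a favorable benchmark, in which the attribute of interest is independent of the controls and has a constant effect, and the noise is Gaussian.

Our first contribution is to locate the statistical limit. Permutation tests stop working at $h\asymp\log N$. We give an exact test that retains the optimal detection rate for $h\le(1-\delta)m\log_2K$, and show that no valid test has nontrivial asymptotic power for $h\ge(1+\delta)m\log_2K$.

Our second and main contribution is to locate the computational limit, which is much lower. Let $m$ grow as a power of $\log N$ and let $r\ge m$. We construct an exact, rate-optimal, polynomial-time test whenever $h=O(\log N\log\log N)$. We then show, assuming exponential hardness of learning with errors (LWE), that every valid polynomial-time test is powerless when $h$ has larger order. In this regime, the range of the permutation tests can thus be extended by a factor of order $m$ in principle, but only by a factor of order $\log m$ in polynomial time. The lower bound covers tests of any form and any efficiently sampled design with groups of size $m$. It also survives an overlap assumption, for effects far above the statistical detection limit.

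Our results connect two literatures. The first develops randomization tests under interference \citep{aronow,athey,bft,puelz,zhong}, including tests of exposure mappings \citep{hoshino,tiwari}, and inference for randomly formed groups \citep{li,xu,fu}. \citet{gao} prove that no specification test has uniform power against a larger exposure model, and \citet{shah} prove a related impossibility for conditional independence. Our computational bound concerns an alternative against which a consistent exact test does exist. \citet{bhattacharya} study computational barriers to computing causal effects under interference. We are not aware of an earlier computational lower bound for valid tests in group formation designs.

The second literature concerns subset sums and lattices, and supplies our tools. The statistical threshold matches the classical one for recovering a set from its weighings \citep{djackov}. Our algorithm turns the list-merging method of \citet{bkw} and \citet{wagner} into a reversible Markov chain that works for arbitrary inputs. Our lower bound uses the encryption scheme of \citet{regev} and the idea of indistinguishable injective and lossy maps from \citet{pw}. The closest quantitative precedent is due to \citet{bsv}, who show under lattice assumptions that Wagner's exponent has the optimal order for average-case $k$-SUM. That result concerns finding sets with a given sum, which a valid test need not do.

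\section{Setup and framework}

\subsection{Units, attributes and exposures}

There are $N=mK$ units. Unit $i$ has an attribute of interest $A_i\in\{0,1\}$ and controls $X_i\in\{0,\ldots,r-1\}^d$, where $r\ge2$ is a power of two. For a set or tuple $S$ of units, write $A(S)=\sum_{j\in S}A_j$, and likewise for other variables. The units are assigned uniformly at random to $K$ labeled groups of size $m$. Let $Z_i$ be the set of the other members of $i$'s group, and define the exposures
\[
W_i=A(Z_i),\qquad V_i=X(Z_i).
\]
Since the group size is fixed, peer totals are equivalent to peer means.

\begin{assumption}\label{as:exposure}
The outcome of unit $i$ is $Y_i(W_i,V_i)$, for a fixed real-valued function $Y_i(\cdot,\cdot)$.
\end{assumption}

Logarithms have base two. We measure the amount of control information by
\[
b=d\log r,\qquad h=d\log(r\sqrt m).
\]
Here $b$ is the number of bits in $X_i$, while $h$ bounds the entropy of $V_i$ to first order. If $r\ge m$, then $b\le h\le 3b/2$. All limits are taken as $N\to\infty$ with
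\[
m\to\infty,\qquad m\le N^{1/5},\qquad b\le N^{O(1)}.
\]
The level $\alpha\in(0,1)$ and the constant $\delta\in(0,1)$ are fixed throughout.

\subsection{Null hypothesis and benchmark alternative}

We test whether $W$ matters once $V$ is held fixed:
\[
H_0:\quad Y_i(w,v)=Y_i(w',v)\quad\text{for all }i,w,w',v.
\]
This hypothesis is not sharp. It is an intersection of the pairwise hypotheses of \citet{bdft}. A test is a possibly randomized function of $(A,X,Z,Y)$. It is \emph{valid} if it rejects with probability at most $\alpha$ for every $(A,X)$ and every schedule of potential outcomes satisfying $H_0$. Our lower bounds hold with the same proofs if this probability is only required to be $\alpha+o(1)$ uniformly.

\begin{definition}[Benchmark alternative]
Under $P_\tau$, the $A_i$ are fair coin flips, the $X_i$ are uniform, and the $\varepsilon_i$ are standard normal, all independently. The outcomes are $Y_i=\tau W_i+\varepsilon_i$. The effect $\tau\in(0,2^N]$ may depend on $N$.
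\end{definition}

Compare $P_\tau$ with the null distribution in which $Y_i=\tau(m-1)/2+\varepsilon_i$. The Kullback--Leibler divergence in either direction is $\tau^2N(m-1)/8$ nats. Hence no valid test has power tending to one unless $\tau\sqrt{Nm}\to\infty$, even when there are no controls.

We call a sequence of tests \emph{rate-optimal} if its power under $P_\tau$ tends to one whenever $\tau\sqrt{Nm}\to\infty$. We call it \emph{powerless} if its power is at most $\alpha+o(1)$ for every sequence $\tau$. A \emph{polynomial-time} test takes $N^{O(1)}$ steps, may draw uniform random integers, and reads outcomes rounded to $N^{O(1)}$ bits.\footnote{Rounding preserves $H_0$. Our polynomial-time test uses outcomes only to compare group means. Under $P_\tau$, rounding to $N$ binary places changes any of these comparisons with probability $o(1)$, so we ignore it in the power analysis.}

\subsection{The range of permutation tests}

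The equivariance argument of \citet{bdft} applies to $H_0$ as follows. Form strata of units with identical $(A_i,X_i,V_i)$. Permuting group labels within these strata preserves the design, leaves the vector $V$ unchanged, and permutes the vector $W$. Under $H_0$ it also leaves the outcomes unchanged. Permuting $W$ within strata therefore gives a valid test.

\begin{proposition}\label{prop:perm}
If $h\le\frac13\log N$, the stratified permutation test based on $\sum_iW_iY_i$ is rate-optimal. If $h\ge(2+\delta)\log N$, the test is powerless for every statistic that depends on the assignment only through the exposures.
\end{proposition}

All proofs are in the appendix.

\subsection{A toy example}

Consider groups of four and a single control, a test score. Two roommates with scores $2$ and $5$ can be replaced by two with scores $3$ and $4$. For the remaining members this preserves $V$, and it may change $W$. Such replacements are available long after the permutation strata have become trivial. Our tests are built from them.

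Now suppose that the scores satisfy $X_j\equiv24A_j+e_j\pmod{97}$, with $|e_j|\le3$. Then $V_i$ lies within $9$ of $24W_i$ modulo $97$, and so determines $W_i$. The outcomes $\tau W_i+\varepsilon_i$ are now a function of $V_i$ plus a unit effect, and a valid test cannot reject with probability above $\alpha$. A test with power must therefore distinguish ordinary scores from scores with such a pattern. Our lower bound uses patterns that cannot be recognized efficiently.

\section{Valid tests without computational constraints}

\subsection{A test based on swaps}

Let $\Omega=P_1\times\cdots\times P_k$, where $P_1,\ldots,P_k$ are disjoint sets of units, called \emph{pools}. For $s,s'\in\Omega$, let $\dist(s,s')$ be the number of coordinates in which they differ.

\begin{definition}[Swap rule]
A swap rule assigns to each $\Omega$ a transition matrix $Q$ on $\Omega$, depending only on $X$ and the pools, such that $Q(s,s')=Q(s',s)$, and $Q(s,s')=0$ unless $X(s)=X(s')$. The rule is $\theta$-mobile if, for every $X$ and all pools of a common size in $(K/2,K]$,
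\[
P\{\dist(S,S')\ge\theta m\}\ge\theta
\quad\text{when $S$ is uniform on $\Omega$ and $S'\sim Q(S,\cdot)$.}
\]
\end{definition}

The next procedure combines focal units \citep{aronow,athey}, exchangeable draws from a reversible chain \citep{besag}, and sequential conditioning \citep[cf.][]{zhang}.

\begin{procedure}[Swap test]\label{proc:swap}
Fix $k<m$ and a swap rule.
\begin{enumerate}
\item Place the members of each group in seats $1,\ldots,m$ uniformly at random. Let $S_g$ be the tuple in the first $k$ seats of group $g$. The other members are focal; let $\bar Y_g$ be their mean outcome.
\item For each of the $J=\lfloor K/4\rfloor$ even indices $g\le K/2$, let pool $t$ be the set of units in seat $t$ of groups $g,\ldots,K$. Using these pools, draw $S_g'\sim Q(S_g,\cdot)$.
\item Compute $\xi_g=\sgn\{A(S_g)-A(S_g')\}\,\sgn(\bar Y_g-\bar Y_{g-1})$, replacing a zero by an independent fair sign.
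\item Reject if $P\{\mathrm{Bin}(J,1/2)\ge J_+\}\le\alpha$, where $J_+$ is the observed number of positive $\xi_g$.
\end{enumerate}
\end{procedure}

\begin{proposition}\label{prop:swap}
Under $H_0$, the $\xi_g$ are independent fair signs, so Procedure~\ref{proc:swap} is valid. If, for a fixed $\theta>0$ and all large $N$, the rule is $\theta$-mobile and $m-k\ge\theta m$, then the test is rate-optimal.
\end{proposition}

The proof of power does not use the distribution of $X$. It applies to any sequence of fixed control matrices, provided that $A$ and $\varepsilon$ are drawn as in the benchmark.

\subsection{The statistical threshold}

The \emph{exhaustive rule} draws $S'$ uniformly from $\{s\in\Omega:X(s)=X(S)\}$. It can be computed by listing at most $K^k$ tuples.

\begin{theorem}\label{thm:stat}
\leavevmode
\begin{enumerate}[(a)]
\item If $h\le(1-\delta)m\log K$, then Procedure~\ref{proc:swap} with the exhaustive rule and $k=\lceil(1-\delta/2)m\rceil$ is rate-optimal.
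\item If $h\ge(1+\delta)m\log K$, then every valid test is powerless.
\end{enumerate}
\end{theorem}

Below the threshold, the controls have no effect on the detection rate. Above it, their totals reveal who the peers are, and can therefore account for any peer effect.

\section{Computationally tractable tests}

\subsection{A polynomial-time swap rule}

Searching over replacements for a bounded number of peers matches $O(\log N)$ bits of the total. Arranging the search in a tree matches that many bits at every level. To obtain a swap rule, we must also make the search reversible. Set
\[
k=\lfloor m/2\rfloor,\qquad a=\big\lfloor\tfrac12\log\min(m,\log N)\big\rfloor,\qquad M=2^{\lceil2h/a\rceil},\qquad \ell=\lceil N^{1/4}\rceil.
\]
Let $C$ be the least integer with $\ell^C\ge MN$, and put $L=\ell^C$ and $\kappa=C2^a$. Encode the controls as integers $x_j=\sum_{l=1}^dX_{jl}(mr)^{l-1}$.

\begin{procedure}[Tree rule]\label{proc:tree}
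Starting from $s\in\Omega$, make $\ell$ successive moves of the following form.\footnote{If $a=0$, $\kappa>k$ or $\ell>K/2$, leave $s$ unchanged. Under the condition of Theorem~\ref{thm:alg}, this occurs for only finitely many $N$.}
\begin{enumerate}
\item Choose $\kappa$ of the $k$ seats uniformly. Assign them in increasing order to the leaves of a complete binary tree of height $a$, with $C$ seats per leaf.
\item For each chosen seat, form a short list consisting of its current unit and $\ell-1$ other units drawn uniformly without replacement from its pool. The cell of a leaf is the product of its short lists, a set of $L$ tuples.
\item Work up the tree. At a node of height $e\ge1$, form the $L^2$ concatenations of tuples from the two child cells. Split them into classes by their $x$-total modulo $M^e$. Sort each class lexicographically by unit index, cut it into runs of $L$ tuples, and discard the remainder. The cell of the node is the run containing the current tuple on its seats. If that tuple was discarded, the move fails and nothing changes.
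\item Replace the current tuple on the chosen seats by a uniformly drawn other member of the root cell.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:alg}
Procedure~\ref{proc:tree} is a swap rule. If $h=O\{\log N\cdot\log\min(m,\log N)\}$, then the resulting swap test is valid, is rate-optimal, and runs in polynomial time.
\end{theorem}

The degree of the polynomial depends on the constant in the bound on $h$. The chain need not mix. It only has to replace a constant fraction of the peers.

\subsection{Main result: A lower bound for all polynomial-time tests}

Let $\chi_\sigma$ be the distribution on $\Zb$ with mass proportional to $\exp\{-x^2/(2\sigma^2)\}$. LWE samples of dimension $n$ and modulus $q$ have the form
\[
(\mathbf a_j,\ \langle\mathbf a_j,\mathbf s\rangle+e_j\bmod q)\in\Zb_q^{n+1}.
\]
Here the $\mathbf a_j$ are uniform on $\Zb_q^n$, while the $e_j$ and the entries of the common secret $\mathbf s$ are drawn from $\chi_n$, all independently.

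\begin{assumption}[Exponential hardness of LWE]\label{as:lwe}
Consider any sequence with $n\to\infty$ and $q$ a power of two satisfying $n^3\le q\le n^{O(1)}$. For Boolean circuits of size $2^{o(n)}$, the probabilities of accepting LWE samples and of accepting independent uniform elements of $\Zb_q^{n+1}$ differ by $o(1)$.
\end{assumption}

The weaker \emph{polynomial version} of the assumption replaces $2^{o(n)}$ by $n^{O(1)}$. LWE was introduced by \citet{regev}, who related it to worst-case lattice problems; the form with a short secret is due to \citet{acps}. The best known algorithms for parameters of this kind take time $2^{\Theta(n)}$ \citep{hkm}.

In the toy example, the difficulty arose because $V$ determined $W$. One might hope to avoid it by assuming that $W$ varies substantially given $V$. To address this possibility, define
\[
\mathrm{overlap}(A,X)=\frac{\sum_i\E\Var(W_i\mid V_i)}{\sum_i\Var(W_i)}\in[0,1],
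\]
where the moments are over complete randomization and $0/0=0$. An overlap of $0.99$ means that no function of $V_i$, however complex, explains more than one percent of the variance of $W_i$ on average.

\begin{theorem}\label{thm:hard}
Suppose that one of the following conditions holds:
\begin{enumerate}[(i)]
\item Assumption~\ref{as:lwe} holds, $m\le(\log N)^{O(1)}$, and $b/(\log N\log\log N)\to\infty$;
\item the polynomial version of Assumption~\ref{as:lwe} holds, and $b\ge N^{\delta}$.
\end{enumerate}
Then:
\begin{enumerate}[(a)]
\item Every valid polynomial-time test is powerless.
\item Suppose also that $h=o(m\log K)$, and fix $\rho_0<1$. Every polynomial-time test that is valid on the populations with overlap at least $\rho_0$ has power at most $\alpha+o(1)$ whenever $\tau\le1/(m\log N)$.
\end{enumerate}
Both conclusions hold for any design with groups of size $m$ that is sampled from $(A,X)$ in polynomial time. They also hold if validity is required only for schedules of the form $Y_i=\eta_i+F(V_i)$.
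\end{theorem}

The effects covered by part (b) exceed the statistical detection limit by a factor as large as $\sqrt K/\log N$. Its proof hides in the controls a latent trait that is only weakly correlated with $A$. A peer effect of such a trait would ordinarily produce detectable correlation within groups. We cancel this correlation with an own effect of the trait, chosen so that the two effects together act on each group as an orthogonal reflection.

Some complexity assumption is needed for the theorem. If $\mathrm{P}=\mathrm{NP}$, the uniform sampler of \citet{bgp} would implement the exhaustive rule in polynomial time, up to a failure event on which one leaves $S$ unchanged.

\subsection{The three thresholds}

Proposition~\ref{prop:perm} and Theorems~\ref{thm:stat}--\ref{thm:hard} combine as follows.

\begin{corollary}\label{cor}
Suppose that $\log m\asymp\log\log N$ and $r\ge m$. Under complete randomization, the following table holds. Only the starred entry uses Assumption~\ref{as:lwe}.
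\begin{center}\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Valid tests & Some test is rate-optimal & All tests are powerless\\
\hline
Stratified permutation & $h\le\frac13\log N$ & $h\ge(2+\delta)\log N$\\
Polynomial time & $h=O(\log N\log m)$ & $h/(\log N\log m)\to\infty$ \ $(*)$\\
Unrestricted & $h\le(1-\delta)m\log N$ & $h\ge(1+\delta)m\log N$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

Indeed, under these conditions $b\asymp h$, $\log K\sim\log N$, and $\log\min(m,\log N)\asymp\log m$.

For binary controls and the same group sizes, the statistical threshold is $d\sim2m\log N/\log m$, and permutation tests stop at $d\asymp\log N/\log m$. Polynomial time suffices for $d=O(\log N)$. Under Assumption~\ref{as:lwe}, it does not suffice when $d/(\log N\log m)\to\infty$. In this case our two computational bounds differ by a factor of order $\log\log N$.

\section{Discussion}

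Permutation tests use only the simplest symmetry of a group formation design, and there is far more information in the randomization than they extract. Under the conditions of Corollary~\ref{cor}, including the hardness of LWE, little of the additional range is accessible in polynomial time. Neither a different efficiently sampled design with the same group size nor a switch to uniform asymptotic validity changes this conclusion.

Several questions remain. First, the null schedules in our lower bound oscillate in $V$. An analyst who needs many controls can exclude such schedules through linearity or smoothness, but validity then rests on that restriction as well as on the randomization. It would be useful to know the weakest restriction that restores tractability. Second, we have matching computational bounds only in the regime of Corollary~\ref{cor}. Finally, Procedure~\ref{proc:tree} is designed to establish a threshold. We have not optimized its running time, or studied its power when the controls also affect the outcomes.

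\begin{thebibliography}{99}\small
\bibitem[Applebaum et al.(2009)]{acps} Applebaum, B., D. Cash, C. Peikert, and A. Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}.
\bibitem[Aronow(2012)]{aronow} Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. \emph{Sociological Methods \& Research} 41.
\bibitem[Athey et al.(2018)]{athey} Athey, S., D. Eckles, and G. W. Imbens (2018). Exact $p$-values for network interference. \emph{Journal of the American Statistical Association} 113.
\bibitem[Basse et al.(2024)]{bdft} Basse, G., P. Ding, A. Feller, and P. Toulis (2024). Randomization tests for peer effects in group formation experiments. \emph{Econometrica} 92. arXiv:1904.02308.
\bibitem[Basse et al.(2019)]{bft} Basse, G., A. Feller, and P. Toulis (2019). Randomization tests of causal effects under interference. \emph{Biometrika} 106.
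\bibitem[Bellare et al.(2000)]{bgp} Bellare, M., O. Goldreich, and E. Petrank (2000). Uniform generation of NP-witnesses using an NP-oracle. \emph{Information and Computation} 163.
\bibitem[Besag and Clifford(1989)]{besag} Besag, J. and P. Clifford (1989). Generalized Monte Carlo significance tests. \emph{Biometrika} 76.
\bibitem[Bhattacharya and Sen(2025)]{bhattacharya} Bhattacharya, S. and S. Sen (2025). Causal inference under interference: computational barriers and algorithmic solutions. arXiv:2512.08252.
\bibitem[Blum et al.(2003)]{bkw} Blum, A., A. Kalai, and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{Journal of the ACM} 50.
\bibitem[Brakerski et al.(2021)]{bsv} Brakerski, Z., N. Stephens-Davidowitz, and V. Vaikuntanathan (2021). On the hardness of average-case $k$-SUM. \emph{APPROX/RANDOM}.
\bibitem[Cai and Szeidl(2018)]{cai} Cai, J. and A. Szeidl (2018). Interfirm relationships and business performance. \emph{Quarterly Journal of Economics} 133.
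\bibitem[Canonne et al.(2020)]{cks} Canonne, C., G. Kamath, and T. Steinke (2020). The discrete Gaussian for differential privacy. \emph{NeurIPS}.
\bibitem[Cover and Thomas(2006)]{cover} Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[Djackov(1975)]{djackov} Djackov, A. G. (1975). On a search model of false coins. In \emph{Topics in Information Theory}, Colloquia Mathematica Societatis J\'anos Bolyai 16.
\bibitem[Fu et al.(2026)]{fu} Fu, J., C. Samii, and Y. Wang (2026). Inference for group interaction experiments. arXiv:2607.02385.
\bibitem[Gao et al.(2026)]{gao} Gao, C., C. Harshaw, F. S\"avje, and Y. Wang (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.
\bibitem[Herold et al.(2018)]{hkm} Herold, G., E. Kirshanova, and A. May (2018). On the asymptotic complexity of solving LWE. \emph{Designs, Codes and Cryptography} 86.
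\bibitem[Hoshino and Yanagi(2023)]{hoshino} Hoshino, T. and T. Yanagi (2023). Randomization test for the specification of interference structure. arXiv preprint.
\bibitem[Li et al.(2019)]{li} Li, X., P. Ding, Q. Lin, D. Yang, and J. S. Liu (2019). Randomization inference for peer effects. \emph{Journal of the American Statistical Association} 114.
\bibitem[Peikert and Waters(2008)]{pw} Peikert, C. and B. Waters (2008). Lossy trapdoor functions and their applications. \emph{STOC}.
\bibitem[Puelz et al.(2022)]{puelz} Puelz, D., G. Basse, A. Feller, and P. Toulis (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. \emph{Journal of the Royal Statistical Society B} 84.
\bibitem[Regev(2009)]{regev} Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM} 56.
\bibitem[Shah and Peters(2020)]{shah} Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.
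\bibitem[Tiwari and Basu(2026)]{tiwari} Tiwari, S. and P. Basu (2026). Randomization tests for model specification in causal inference under network interference. arXiv:2608.22890.
\bibitem[Wagner(2002)]{wagner} Wagner, D. (2002). A generalized birthday problem. \emph{CRYPTO}.
\bibitem[Xu and Basse(2021)]{xu} Xu, H. and G. Basse (2021). Randomization inference for composite experiments with spillovers and peer effects. arXiv:2103.00567.
\bibitem[Zhang and Zhao(2021)]{zhang} Zhang, Y. and Q. Zhao (2021). Multiple conditional randomization tests. arXiv preprint.
\bibitem[Zhong(2024)]{zhong} Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Two elementary bounds}

Write $\Ent$ for Shannon entropy in bits. An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\log\{2\pi e(\sigma^2+1/12)\}$ \citep{cover}. Fix $X$, and let $S$ consist of a fixed number, at most $m$, of units drawn either independently from pools or by simple random sampling. Each coordinate of $X(S)$ has variance at most $m(r-1)^2/4\le mr^2/4-1/12$. Therefore
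\begin{equation}\label{eq:entropy}
\Ent\{X(S)\}\le h+2d=(1+o(1))h.
\end{equation}

Next, let $X$ be uniform and let $S$ be a fixed set of $j\ge1$ units. Then
\begin{equation}\label{eq:atom}
\max_vP\{X(S)=v\}\le p_j^d,\qquad p_j=\min\Big(\frac1r,\frac2{r\sqrt j}\Big).
\end{equation}
The bound $1/r$ for each coordinate follows by conditioning on all but one summand. For the other bound, write each summand as $r/2$ times a fair bit plus an independent uniform remainder in $\{0,\ldots,r/2-1\}$. Condition on all but one remainder. The total then determines both that remainder and the sum of the bits, and every atom of $\mathrm{Bin}(j,1/2)$ is at most $j^{-1/2}$.

\subsection{Proof of Proposition~\ref{prop:perm}}

Suppose that $h\ge(2+\delta)\log N$. By \eqref{eq:atom}, the probability that two units in different groups have the same $V_i$ is at most $N^2p_{m-1}^d=N^22^{-(1-o(1))h}\to0$. Units in the same group with the same $A_i$ have the same $W_i$. Hence, with probability tending to one, every allowed permutation fixes the exposures and the $p$-value is one.

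Now suppose that $h\le\frac13\log N$. For a stratum $s$ with $n_s$ units, let $Q_s^W$ be the sum of squared deviations of $W_i$ from its stratum mean. Define $Q_s^Y$ and $Q_s^\varepsilon$ similarly, and put $Q^W=\sum_sQ^W_s$. We first show that $Q^W\ge cNm$ with probability tending to one, for a constant $c>0$.

Condition on $(X,Z)$. There are at most $2r^d(mr)^d=2^{2h+1}\le2N^{2/3}$ possible stratum labels. Fix a function $f$ from labels to $\{0,\ldots,m\}$. Call unit $i$ \emph{near} if its group total $W_i+A_i$ is within $\sqrt m/20$ of $f(0,X_i,V_i)$ or $f(1,X_i,V_i)$. For large $m$, the bound on binomial atoms shows that this has probability at most $1/4$. By Markov's inequality, each group has at most $m/2$ near units with probability at least $1/2$. The groups are independent, so at least $K/4$ of them have this property, except with probability $e^{-K/8}$.

Since $K\ge N^{4/5}$, a union bound over the at most $(m+1)^{2N^{2/3}}$ functions makes this conclusion simultaneous in $f$. Take $f$ to be the stratum mean of $W_i+A_i$, rounded to an integer. As $A_i$ is constant within strata, $Q^W\ge(N/8)(\sqrt m/20-1/2)^2$, as claimed.

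Given $(A,X,Z)$, the statistic minus its permutation mean is normal with mean $\tau Q^W$ and variance $Q^W$. Its permutation variance is $v=\sum_{s:n_s\ge2}Q_s^WQ_s^Y/(n_s-1)$. We have $Q_s^Y\le2\tau^2Q_s^W+2Q_s^\varepsilon$ and $Q_s^W/(n_s-1)\le m^2/2$. Thus
\[
\E(v\mid A,X,Z)\le Q^W(2+\tau^2m^2).
\]
If $\tau\sqrt{Nm}\to\infty$, then $\tau\sqrt{Q^W}/\sqrt{2+\tau^2m^2}\to\infty$ in probability. Chebyshev's inequality for the permutation distribution shows that the $p$-value tends to zero in probability. \qed

\subsection{Proof of Proposition~\ref{prop:swap}}

\paragraph{Validity.}
After Step 1, the units form a uniformly random $K\times m$ array. Let $\mathcal F_g$ record the set of units in each seat, the seated members of groups $1,\ldots,g-1$, the focal members of group $g$, and the random draws in Steps 2 and 3 for indices below $g$. Those draws depend on the array only through the seat sets and the groups before $g$. Hence, given $\mathcal F_g$, the tuple $S_g$ is uniform on the product of its pools. By symmetry of $Q$, the pair $(S_g,S_g')$ is conditionally exchangeable.

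Under $H_0$, the mean $\bar Y_{g-1}$ is determined by $\mathcal F_g$, and $\bar Y_g$ is determined by $\mathcal F_g$ and $X(S_g)=X(S_g')$. Exchanging $S_g$ and $S_g'$ therefore reverses the first factor of $\xi_g$ and preserves the second. So $\xi_g$ is a fair sign given $\mathcal F_g$. The earlier signs are determined by $\mathcal F_g$, which gives independence.

\paragraph{Power.}
Let $D_g$ be the set of units in $S_g$ but not in $S_g'$, and let $D_g'$ be the set in $S_g'$ but not in $S_g$. These sets have equal size, and all units in $D_g'$ belong to groups after $g$. Put
\[
T_g=\sum_{j\in D_g}(A_j-\tfrac12),\qquad T_g'=\sum_{j\in D_g'}(A_j-\tfrac12),
\]
so that $A(S_g)-A(S_g')=T_g-T_g'$.

We now reveal the data in reverse order. Let $\mathcal H_g$ record $X$, the array, all swaps, the values $(A_j,\varepsilon_j)$ in groups after $g$, and the tie-breaking signs for indices after $g$. It determines $T_g'$ and all $\xi_{g'}$ with $g'\ge g+2$. With $\mu_g=\E(\xi_g\mid\mathcal H_g)$, the variables $\xi_g-\mu_g$ are martingale differences as $g$ decreases. Thus
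\begin{equation}\label{eq:mart}
\sum_g\xi_g=\sum_g\mu_g+O_P(\sqrt J).
\end{equation}

The swaps do not depend on $(A,\varepsilon)$. Given $\mathcal H_g$, we can therefore write
\[
\bar Y_g-\bar Y_{g-1}=\tau T_g+\tau B+G,
\]
where $T_g$, $B$ and $G$ are independent and symmetric. Here $G$ is normal with variance $2/(m-k)$. The variable $B$ is a sum of the other centered attributes in the two groups, with weights in $[-1,1]$, so $\Var B\le m/2$.

The function $\psi(t)=\E\sgn(\tau t+\tau B+G)$ is odd, and $\psi(t)=P(|\tau B+G|<\tau t)$ for $t>0$. By symmetry of $T_g$, with expectations conditional on $\mathcal H_g$,
\[
\mu_g=\E\Big[\psi(|T_g|)\,\frac{\sgn(|T_g|-T_g')+\sgn(|T_g|+T_g')}2\Big]
\ge\E\big[\psi(|T_g|)\,1\{|T_g|>|T_g'|\}\big]\ge0.
\]

Fix $\lambda\ge2$, and call $g$ \emph{good} if $|D_g|\ge\theta m$ and $|T_g'|\le\lambda\sqrt m$. For good $g$, the central limit theorem bounds $P(|T_g|>\lambda\sqrt m\mid\mathcal H_g)$ away from zero for large $m$. For $t>\lambda\sqrt m$,
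\[
\psi(t)\ge P(|B|\le\sqrt m)\,P(|G|<\tau\sqrt m)\ge\tfrac12P\big\{|\mathcal N(0,1)|<\tau m\sqrt{\theta/2}\big\}.
\]
Hence $\mu_g\ge c\min(1,\tau m)$ for good $g$, where $c>0$ depends only on $\theta$ and $\lambda$.

By mobility, $P(|D_g|\ge\theta m\mid X,\mathcal F_g)\ge\theta$. The number of indices with $|D_g|\ge\theta m$ thus dominates $\mathrm{Bin}(J,\theta)$, and exceeds $\theta J/2$ with probability tending to one. Also $P(|T_g'|>\lambda\sqrt m)\le1/(4\lambda^2)$. By Markov's inequality, at least $\theta J/4$ indices are good with probability at least $1-1/(\theta\lambda^2)-o(1)$.

On that event, $\sum_g\mu_g/\sqrt J\ge(c\theta/4)\sqrt J\min(1,\tau m)$. This diverges when $\tau\sqrt{Nm}\to\infty$. By Chebyshev's inequality, the test rejects whenever $\sum_g\xi_g\ge\sqrt{J/\alpha}$. Apply \eqref{eq:mart}, and then let $\lambda\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

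\paragraph{Part (a).}
Let the pools have size $K'\in(K/2,K]$, and put $V=X(S)$. Under the exhaustive rule, $S$ and $S'$ are independent given $V$. Fano's inequality gives, for each seat $t$,
\[
1+P(S_t\ne S_t')\log K'\ge\Ent(S_t\mid S_t')\ge\Ent(S_t\mid S',V)=\Ent(S_t\mid V).
\]
Moreover, $\sum_t\Ent(S_t\mid V)\ge\Ent(S\mid V)=k\log K'-\Ent(V)$. By \eqref{eq:entropy},
\[
\E\dist(S,S')\ge k-\frac{h+2d+k}{\log K'}\ge\{\delta/2-o(1)\}m.
\]
Since $\dist(S,S')\le m$, the rule is $(\delta/5)$-mobile for large $N$. Also $m-k\ge\delta m/5$ for large $N$, so Proposition~\ref{prop:swap} applies.

\paragraph{Part (b).}
Consider pairs $(i,S)$ with $|S|=m-1$, $S\ne Z_i$ and $X(S)=X(Z_i)$. Classify them by $j=|S\setminus Z_i|$. By \eqref{eq:atom}, their expected number is at most
\[
N\sum_{j=1}^{m-1}\binom{m-1}j\binom Njp_j^d.
\]
Choose $\gamma>0$ with $(1+\delta)(1-2\gamma)>1$. For $j\ge m^{1-\gamma}$ and large $m$, we have $p_j^d\le2^{-(1-2\gamma)h}$. These terms contribute at most
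\[
Nm(2eK)^mK^{-(1+\delta)(1-2\gamma)m}\to0.
\]
For $j<m^{1-\gamma}$, use $p_j^d\le2^{-b}$ and $b\ge h/\log m$, which holds for $m\ge4$. These terms contribute at most $NmN^{2m^{1-\gamma}}K^{-m/\log m}\to0$.

Let $F(v)=A(S)$ for the lexicographically first set $S$ of $m-1$ units with $X(S)=v$, and let $F(v)=0$ if there is none. For every $(A,X,\varepsilon)$, the schedule $Y_i=\tau F(V_i)+\varepsilon_i$ satisfies $H_0$. With probability tending to one, it produces exactly the same observations as the benchmark. The power of a valid test is therefore at most $\alpha+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Preservation of totals.}
Adding at most $m$ of the integers $x_j$ produces no carries in base $mr$, and the sum is less than $(mr)^d\le2^{2h}\le M^a$. All tuples in a root cell have the same $x$-total modulo $M^a$. They therefore have the same $X$-total.

\paragraph{Symmetry.}
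Fix the chosen seats and the short lists. Suppose that a tuple $s$ on the seats below some node produces the cell $\mathcal C$ at that node, and let $s'\in\mathcal C$. Going down the tree, the restriction of $s'$ to each lower node belongs to the cell that $s$ produced there. Going back up, Step 3 started from $s'$ constructs the same cells. Thus
\begin{equation}\label{eq:cell}
\text{the tuples that produce the cell $\mathcal C$ are exactly the members of $\mathcal C$.}
\end{equation}
Given the seats and lists, a move between distinct tuples consequently has probability $1/(L-1)$ in both directions or zero in both. The probability of drawing given lists is the same from every tuple in their product. Hence one move has a symmetric transition matrix, and so does a sequence of $\ell$ moves.

\paragraph{Running time.}
The condition on $h$ gives $M=N^{O(1)}$, $C=O(1)$ and $L=N^{O(1)}$. The test performs at most $J\ell2^a$ merges of $L^2$ tuples, so it runs in polynomial time. We also have $\kappa=O\{\min(m,\log N)^{1/2}\}$.

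\paragraph{Mobility.}
Start from a uniform element of $\Omega$. By symmetry, the state before every move is uniform. We bound the probabilities of three events.

The first is that some move fails. Given the seats and lists of a move, the current tuple on those seats is uniform on the product of the lists. Consider a node of height $e$, and condition on the cells of its two children, assuming both exist. By \eqref{eq:cell}, the current tuple at the node is uniform on the $L^2$ concatenations. These all have the same total modulo $M^{e-1}$, so they form at most $M$ classes. Each class discards fewer than $L$ tuples. Failure at this node thus has probability at most $M/L\le1/N$. The first event has probability at most $\ell\kappa/N\to0$.

The second is that the original occupant of a seat appears on that seat's short list after having been replaced. At each move and chosen seat, this has conditional probability at most $2\ell/K$. The second event has probability at most $2\ell^2\kappa/K\to0$.

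The third is that some set of $\lceil k/2\rceil$ seats contains none of the $\ell$ sets chosen in Step 1. For large $N$ we have $\kappa\le k/4$, so each chosen set lies in a given set of that size with probability at least $4^{-\kappa}$. The third event has probability at most $2^k\exp(-\ell4^{-\kappa})$. This tends to zero because $k\le N^{1/5}$ and $\ell4^{-\kappa}=N^{1/4-o(1)}$.

Suppose that none of these events occurs. Every move changes at least one of its chosen seats. The set of seats that never change thus contains no chosen set, and has at most $k/2$ elements. No changed seat regains its original occupant. Hence $\dist(S,S')\ge k/2\ge m/5$. All bounds are uniform in $X$ and the pools, so Proposition~\ref{prop:swap} applies with $\theta=1/5$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the tail bound $P(|\zeta|\ge t)\le2\exp\{-t^2/(2\sigma^2)\}$ for $\zeta\sim\chi_\sigma$ \citep{cks}. Put $R=\lceil\log^2N\rceil$. The first step is to hide an integer-valued trait in the controls.

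\begin{lemma}\label{lem:hide}
Assume (i) or (ii). For each $u\in\{-R,\ldots,R\}^N$ there is a distribution $\mathcal D_u$ of control matrices with the following properties, uniformly in $u$.
\begin{enumerate}
\item With probability $1-o(1)$, there is a function $F$ such that $F\{X(S)\}=u(S)$ for every set $S$ of at most $m$ units.
\item For circuits of any fixed polynomial size in $N$, the acceptance probabilities under $\mathcal D_u$ and under uniform $X$ differ by $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_0=\lceil\log(21m^2Rn^3)\rceil$, with $n$ chosen as follows. Under (i), take $n\le\log^2N$ with $n/\log N\to\infty$ sufficiently slowly. Then $\lambda_0=O(\log\log N)$ and $N^{O(1)}=2^{o(n)}$. Under (ii), take $n=\lceil N^{\delta/2}\rceil$, so that $N^{O(1)}=n^{O(1)}$. In both cases, for large $N$,
\[
n\ge\log N,\qquad \lambda_0=O(\log n),\qquad b\ge2(n+1)\lambda_0.
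\]

We first describe how to store a vector $\mathbf c_j\in\Zb_q^{n+1}$ in $X_j$, where $q=2^\lambda$. Write $r=2^\rho$.
\begin{itemize}
\item If $\rho\le\lambda_0$, take $\lambda=\rho\lceil\lambda_0/\rho\rceil\le2\lambda_0$. Store the base-$r$ digits of each entry of $\mathbf c_j$ in $\lambda/\rho$ separate controls.
\item If $\rho>\lambda_0$, take $\lambda=\lambda_0$. Store up to $\lfloor\rho/\lambda\rfloor\ge\rho/(2\lambda)$ entries in each control, as its lowest base-$q$ digits.
\end{itemize}
The bound on $b$ ensures that there is enough space. Fill all unused bits with independent fair bits. Uniform vectors $\mathbf c_j$ then give uniform controls, and $n^3\le q\le n^{O(1)}$.

In the first case, $X(S)$ determines $\sum_{j\in S}\mathbf c_j$ modulo $q$. In the second, the base-$q$ digits of $X(S)$ give this sum plus carries, each of which is less than $m$. In either case, $X(S)$ determines a vector
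\[
\tilde{\mathbf c}=\sum_{j\in S}\mathbf c_j+\mathbf z\pmod q,\qquad\mathbf z\in\{0,\ldots,m-1\}^{n+1}.
\]

Put $\Delta=\lfloor q/(3mR)\rfloor\ge7mn^3$. Define $\mathcal D_u$ by drawing $N$ LWE samples and storing
\[
\mathbf c_j=(\mathbf a_j,\ \langle\mathbf a_j,\mathbf s\rangle+e_j+\Delta u_j\bmod q).
\]
Applying the same operations to uniform samples gives uniform $X$. Property 2 follows from the hardness assumption. It is uniform in $u$ because the worst $u$ for each $N$ can be built into the circuit.

With probability at least $1-2(N+n)e^{-n^2/2}\to1$, all $e_j$ and all entries of $\mathbf s$ have absolute value at most $n^2$. On this event, simultaneously for all $S$ with $|S|\le m$,
\[
\langle\tilde{\mathbf c},(-\mathbf s,1)\rangle\equiv\Delta u(S)+E_S\pmod q,\qquad|E_S|\le mn^2+m+mn^3\le3mn^3<\Delta/2.
\]
Since $(2mR+1)\Delta\le q$, the points $\Delta U$ for integers $|U|\le mR$ are at least $\Delta$ apart modulo $q$. Choosing the nearest one recovers $u(S)$, which proves Property 1.
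\end{proof}

\paragraph{The reduction.}
In each part we specify a random triple $(A,u,\eta)$ with $\max_j|u_j|\le R$ with probability $1-o(1)$, and we use the outcomes
\begin{equation}\label{eq:latent}
Y_i=\tau u(Z_i)+\eta_i.
\end{equation}
In the \emph{planted experiment}, $X$ is drawn from $\mathcal D_u$, or uniformly if the bound on $u$ fails. In the \emph{uniform experiment}, $X$ is uniform and independent of the triple. In both, the design then draws $Z$ using only $(A,X)$.

The rejection probabilities in the two experiments differ by $o(1)$. To see this, fix a triple satisfying the bound. Build into a circuit the vectors $A$ and $u$ and the rounded values of $\tau U+\eta_i$ for all $i$ and $|U|\le mR$. On input $X$, the circuit samples the design, looks up the outcomes, and runs the test. Its size is bounded by one polynomial for all triples. Uniform integers can be simulated from bits with exponentially small error, and the bits can then be fixed without reducing the difference in acceptance probabilities. Property 2 applies, and we average over the triple.

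In the planted experiment, Property 1 shows that with probability $1-o(1)$ the outcomes \eqref{eq:latent} equal $\tau F(V_i)+\eta_i$ under every assignment. This schedule satisfies $H_0$ and has the additive form stated in the theorem.

\paragraph{Part (a).}
Draw $A$ and $\varepsilon$ as in the benchmark, and take $u=A$ and $\eta=\varepsilon$. The uniform experiment is exactly $P_\tau$. By validity, the rejection probability in the planted experiment is at most $\alpha+o(1)$. The same is therefore true under $P_\tau$.

\paragraph{Part (b).}
Put $\nu=\log N$, $\beta=m\tau/2$ and $\omega^2=1-\beta^2\nu^2$. The bound on $\tau$ gives $\omega^2\ge3/4$. Draw $A$ and $\varepsilon$ as in the benchmark, draw independent $\zeta_i\sim\chi_\nu$, and set
\[
u_i=A_i+\zeta_i,\qquad\eta_i=(\tau-\beta)\zeta_i+\omega\varepsilon_i.
\]
With probability at least $1-2N\exp(-\nu^{3/2}/2)\to1$,
\begin{equation}\label{eq:ubound}
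\max_i|u_i|\le\nu^{7/4}+1,
\end{equation}
and the right side is at most $R$ for large $N$. We need two further lemmas.

\begin{lemma}\label{lem:reflect}
The law of $(A,X,Z,Y)$ in the uniform experiment is within $o(1)$ of $P_\tau$ in total variation.
\end{lemma}

\begin{proof}
The law of $(A,X,Z)$ is the same as under $P_\tau$, and these variables are independent of $(\zeta,\varepsilon)$. Condition on them. If $\bar\zeta_{(i)}$ is the mean of $\zeta$ over the whole group of unit $i$, then
\[
Y_i-\tau W_i=\beta(2\bar\zeta_{(i)}-\zeta_i)+\omega\varepsilon_i.
\]
Thus $Y-\tau W=\beta\Pi\zeta+\omega\varepsilon$, where $\Pi$ acts on each group as the orthogonal matrix $(2/m)\mathbf 1\mathbf 1^\top-I$. By rotation invariance of $\varepsilon$, this vector has the same law as $\Pi(\beta\zeta+\omega\varepsilon)$.

It remains to show that $\beta\zeta+\omega\varepsilon$ is nearly standard normal, which is a standard smoothing calculation \citep[cf.][]{regev}. Let $\phi_\sigma$ be the centered normal density with variance $\sigma^2$. Completing the square gives
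\[
\phi_\nu(x)\,\phi_\omega(y-\beta x)=\phi_1(y)\,\phi_{\nu\omega}(x-\beta\nu^2y).
\]
Poisson summation gives $\sum_{x\in\Zb}\phi_\sigma(x-\mu)=1+O(e^{-2\pi^2\sigma^2})$, uniformly in $\mu$ and $\sigma\ge1$. The density of $\beta\zeta_i+\omega\varepsilon_i$ is therefore
\[
\phi_1(y)\,\frac{\sum_{x\in\Zb}\phi_{\nu\omega}(x-\beta\nu^2y)}{\sum_{x\in\Zb}\phi_\nu(x)}=\phi_1(y)\{1+O(e^{-\nu^2})\}.
\]
The coordinates are independent, so the vector is within $O(Ne^{-\nu^2})=o(1)$ of a standard normal vector in total variation. Applying $\Pi$ preserves this bound.
\end{proof}

\begin{lemma}\label{lem:overlap}
If $h=o(m\log K)$, then $\mathrm{overlap}(A,X)\to1$ in probability in the planted experiment.
\end{lemma}

\begin{proof}
Condition on $(u,X)$, with $u$ satisfying \eqref{eq:ubound}. Since $X$ was generated from $u$ alone, the $A_j$ are conditionally independent. The conditional odds of $A_j=1$ are $\exp\{(2u_j-1)/(2\nu^2)\}=1+o(1)$. Each $A_j$ thus has conditional variance $1/4-o(1)$, uniformly.

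Fix $i$. Let $S$ be a uniform set of $m-1$ units other than $i$. Let $S'$ be a conditionally independent copy of $S$ given $X(S)$, and put $D=|S\setminus S'|$. The law of $(S,S')$ does not depend on $A$. By \eqref{eq:entropy},
\[
\Ent(S\mid S')=\Ent\{S\mid X(S)\}\ge\log\binom{N-1}{m-1}-h-2d\ge(m-1)\log K-h-2d.
\]
Given $S'$, we can specify $S$ by choosing $S\cap S'$ in at most $2^m$ ways and then choosing the other $D$ units. Since $\binom ND\le K^De^m$ for $0\le D\le m$,
\[
\Ent(S\mid S')\le3m+(\E D)\log K.
\]
Together these bounds give $\E D\ge(1-o(1))m$, uniformly in $i$ and $X$.

For fixed $A$, we have $\E\Var(W_i\mid V_i)=\frac12\E\{A(S)-A(S')\}^2$. The difference $A(S)-A(S')$ is a signed sum of $2D$ conditionally independent attributes. Averaging also over $A$ therefore gives at least $(1/4-o(1))\,\E D\ge(1-o(1))m/4$.

The numerator of the overlap thus has conditional mean at least $(1-o(1))Nm/4$. It is always at most the denominator, which is at most $Nm/4$. Markov's inequality shows that the numerator divided by $Nm/4$ tends to one in probability, and hence so does the overlap.
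\end{proof}

By Lemmas~\ref{lem:hide} and~\ref{lem:overlap}, the planted population satisfies $H_0$ and has overlap at least $\rho_0$ with probability $1-o(1)$. The test therefore rejects with probability at most $\alpha+o(1)$ in the planted experiment. The reduction transfers this bound to the uniform experiment, and Lemma~\ref{lem:reflect} transfers it to $P_\tau$. \qed

\end{document}
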